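\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Lang}{\mathcal L}
\newcommand{\Act}{\mathcal F}
\newcommand{\Ty}{\mathcal T}
\newcommand{\Far}{\mathsf{Far}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\FourExp}{\textsc{4ExpTime}}

\title{The Logic of Filter Bubbles with Open Populations\\ and Infinitely Many Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

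\begin{document}
\maketitle

\begin{abstract}
Li and Yan proved completeness and decidability for a dynamic logic of filter bubbles with a fixed finite population of named agents and finitely many issues. We allow arbitrary populations, unnamed agents and countably many issues, with each feed changing finitely many issues. Profiles are compared by a counting pseudometric. This class contains every pseudometric on finitely many issues and truncated Hamming distance on infinitely many. We give a sound and complete calculus, which is strongly complete whenever any finitary calculus can be, and we prove the finite model property. For a fixed finite threshold grid, satisfiability is in \FourExp. It is \FourExp-complete for Hamming distance on infinitely many issues, truncated at any $m\geq4$.
\end{abstract}

\noindent\textbf{Keywords:} filter bubbles $\cdot$ hybrid logic $\cdot$ Hamming distance $\cdot$ finite model property $\cdot$ complexity

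\section{Introduction}

A group is a \emph{bubble} if its members have similar attitudes and everybody else is far from them. This description refers to the whole population and to every issue on which two people might disagree. An observer of a platform can usually list neither. We therefore study \emph{open} networks, which may contain agents that have no name and issues that are never mentioned. Both still affect whether a feed creates or destroys a bubble.

Our starting point is the dynamic logic of \citet{liyan}. Their Theorem~4.4 and Corollary~4.5 establish strong completeness and decidability when the issues and thresholds are finite in number and a fixed finite set of nominals names all agents. Their proof eliminates modalities by disjunctions over all names and all profiles, which is impossible in an open network. Thresholds on the number of disagreements also appear in the logic of network formation of \citet{smets}. Logics of abstract metric spaces allow infinite domains \citep{kutz,wolter}, but their distance is independent of the valuation. For Hamming distance over infinitely many atoms, the closest work we know is that of \citet{aguilera}. They show that it gives Lewis's conditional logics VC and VCU no new validities. For threshold modalities and nominals, the geometry of the cube does matter.

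We extend the two results of Li and Yan to open networks. We assume that each feed changes finitely many atoms and that the pseudometric is \emph{counting}: at each threshold, it treats finitely many issues in an arbitrary way and only counts disagreements on the others. Both assumptions are automatic in their setting. We obtain three results.
\begin{enumerate}
\item A Hilbert system is sound and complete. It is strongly complete if each threshold comparison depends on finitely many issues. Otherwise no finitary system is strongly complete, but ours remains complete for all premise sets that leave infinitely many atoms unused (Theorem~\ref{thm:complete} and Proposition~\ref{prop:compact}).
\item Every satisfiable formula has a finite model. Satisfiability is decidable for effective counting pseudometrics, and is in \FourExp\ for every fixed finite grid (Theorem~\ref{thm:decide}).
\item This bound is attained by Hamming distance on infinitely many issues, truncated at any $m\geq4$. The lower bound needs three nominals and no feeds (Theorem~\ref{thm:hard}).
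\end{enumerate}
By comparison, the logic of abstract metric spaces of \citet{wolter} is \textsc{ExpTime}-complete.

Section~2 defines open networks and their updates. Section~3 gives the axiomatization. Section~4 proves the finite model property and the upper bound, and Section~5 proves the lower bound. Section~6 summarizes the results and their limits.

\section{The dynamic logic of open networks}

\subsection{Attitude profiles and counting pseudometrics}

Let $P$ be a nonempty, finite or countably infinite set of atoms, one for each issue. Let $\Omega$ be a countably infinite set of nominals, and let $G\subseteq\mathbb Q\cap[0,1]$ be a set of thresholds with $1\in G$. A \emph{profile} is a subset of $P$. Fix a pseudometric $\delta:\wp(P)^2\to[0,1]$. For arbitrary sets, write $d(S,T)=|S\sd T|\in\mathbb N\cup\{\infty\}$.

\begin{definition}[Counting pseudometric]
The pseudometric $\delta$ is \emph{counting} if, for every $r\in G$, there are a finite \emph{core} $P_r\subseteq P$ and a function $\kappa_r:\wp(P_r)^2\to\{-1\}\cup\mathbb N\cup\{\infty\}$ such that
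\begin{equation}\label{eq:counting}
\delta(S,T)\leq r\quad\text{iff}\quad
d(S\setminus P_r,T\setminus P_r)\leq\kappa_r(S\cap P_r,T\cap P_r).
\end{equation}
It is \emph{finitely determined} if every comparison $\delta(S,T)\leq r$ with $r\in G$ depends on finitely many atoms. Equivalently, all $\kappa_r$ can be chosen with values in $\{-1,\infty\}$.
\end{definition}

If $P$ is finite, every pseudometric is finitely determined. If $P$ is infinite, the main example of a counting pseudometric is \emph{truncated Hamming distance}
\[
\delta_m(S,T)=\min\{1,d(S,T)/m\}.
\]
Another is $d/(d+1)$, with value $1$ when $d=\infty$. With all rational thresholds, it expresses every finite bound on $d$.

Except in Proposition~\ref{prop:compact}, $\delta$ is counting. We fix the data in \eqref{eq:counting}, with values in $\{-1,\infty\}$ if $\delta$ is finitely determined. Let $k_r\in\mathbb N$ be the least number exceeding every finite value of $\kappa_r$. In the finitely determined case, $k_r=0$. We call $\delta$ \emph{effective} if $P_r$ and the table of $\kappa_r$ are computable from $r$. We call it \emph{polynomially effective} if this takes polynomial time, with numbers in binary. Both properties are automatic when $G$ is finite.

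\begin{lemma}\label{lem:finite}
Let $r\in G$ and $S,T\subseteq P$.
\begin{enumerate}
\item[(a)] If $Z\supseteq P_r$ and $\delta(S\cap Z,T\cap Z)>r$, then $\delta(S,T)>r$.
\item[(b)] If $\delta(S,T)>r$, there is a set $Y$ of at most $k_r$ atoms such that $\delta(S\cap Z,T\cap Z)>r$ for all $Z\supseteq P_r\cup Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restriction to $Z$ preserves $\kappa=\kappa_r(S\cap P_r,T\cap P_r)$ and creates no disagreements. This gives (a). In (b), $\kappa\neq\infty$, and we take $\kappa+1$ elements of $(S\sd T)\setminus P_r$ for $Y$.
\end{proof}

\subsection{Language and semantics}

The language $\Lang_D$ is given by
\[
\varphi::=\top\mid p\mid i\mid\neg\varphi\mid(\varphi\land\varphi)\mid\dia r\varphi\mid @_i\varphi\mid[\Act]\varphi,
\]
with $p\in P$, $i\in\Omega$, $r\in G$, and $\Act$ a feed model. Formulas without feed operators are \emph{static} and form $\Lang_0$. We abbreviate $\neg\dia r\neg\varphi$ by $[r]\varphi$.

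\begin{definition}[Feed model]
A feed model $\Act$ consists of a finite nonempty set $E$ of events, a finite set $D\subseteq P$, and maps $\pre:E\to\Lang_0$ and $\post:E\times D\to\Lang_0$. Put
\[
\Act(p)=\bigwedge_{e\in E}(\pre(e)\to\post(e,p))\quad(p\in D),
\qquad \Act(p)=p\quad(p\notin D).
\]
\end{definition}

Finiteness of $D$ is a usual convention for factual change \citep{ditmarsch}. Li and Yan have $D=P$ in their dynamic logic and require exhaustive and exclusive preconditions. Our proofs do not need that requirement. Feed models are written out in full inside formulas.

\begin{definition}[Open network model]
An open network model is a pair $M=(A,V)$, where $A$ is any nonempty set and $V:P\cup\Omega\to\wp(A)$ sends each nominal to a singleton. The profile of $a\in A$ is $S_M(a)=\{p\in P:a\in V(p)\}$.
\end{definition}

Atoms and nominals are interpreted by $V$, and the Boolean clauses are standard. The remaining clauses are
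\[
\begin{array}{lcl}
M,a\models\dia r\varphi&\text{iff}&M,b\models\varphi\text{ for some $b$ with }\delta(S_M(a),S_M(b))\leq r,\\
M,a\models @_i\varphi&\text{iff}&M,b\models\varphi\text{ for the $b$ in }V(i),\\
M,a\models[\Act]\varphi&\text{iff}&M\otimes\Act,a\models\varphi.
\end{array}
\]
Here $M\otimes\Act$ has the agents and names of $M$, and makes $p$ true at $a$ iff $M,a\models\Act(p)$. We write $\Gamma\models\varphi$ for local consequence over open network models. For a possibly empty sequence $\sigma=\Act_1\cdots\Act_s$, we write $[\sigma]$ for $[\Act_1]\cdots[\Act_s]$ and $M\otimes\sigma$ for the iterated update.

Occurrences in a formula always include those inside its feed models. A formula or feed model \emph{uses} an atom if the atom occurs in it or belongs to the core of a threshold occurring in it. For a permutation $\theta$ of $P$, let $\theta M$ be the model obtained by applying $\theta$ to every profile in $M$.

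\begin{lemma}\label{lem:perm}
If $\theta$ fixes each atom used by $\Act$, then $\theta M\otimes\Act=\theta(M\otimes\Act)$. If $\theta$ fixes each atom used by $\varphi$, then $M,a\models\varphi$ iff $\theta M,a\models\varphi$.
\end{lemma}

\begin{proof}
By \eqref{eq:counting}, a permutation fixing $P_r$ pointwise preserves comparisons with $r$. Induction gives the second claim for static formulas. Applied to the formulas $\Act(p)$ with $p\in D$, it gives the first claim. The induction then extends to all formulas.
\end{proof}

\subsection{Bubbles in open networks}

For a finite nonempty $I\subseteq\Omega$ and thresholds $\varepsilon<\eta$, Li and Yan define
\[
B_I^{\varepsilon,\eta}=\bigwedge_{i\in I}@_i\Bigl(\bigwedge_{j\in I}\dia\varepsilon j\land[\eta]\bigvee_{j\in I}j\Bigr).
\]
This formula keeps its meaning in an open network. The group named by $I$ has diameter at most $\varepsilon$, and every outsider, named or not, is farther than $\eta$ from each member. Their formulas for formation, persistence and dissolution also carry over.

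For finite nonempty $\Omega_0\subseteq\Omega$, the formula
\[
\nu(\Omega_0)=[1]\bigvee_{i\in\Omega_0}i\ \land\bigwedge_{i,j\in\Omega_0,\ i\neq j}\neg @_ij
\]
holds iff $\Omega_0$ names the agents bijectively. So the network models of Li and Yan are the models of $\nu(\Omega_0)$, with the other nominals ignored.

\section{Axiomatic system $H_O$}

\subsection{Schemes and rules}

For finite $Z$ with $P_r\subseteq Z\subseteq P$, and for $X\subseteq Z$, put
\[
\pi^Z_X=\bigwedge_{p\in X}p\land\bigwedge_{p\in Z\setminus X}\neg p,
\qquad
\Far^Z_r(i,j)=\bigvee_{X,Y\subseteq Z,\ \delta(X,Y)>r}(@_i\pi^Z_X\land @_j\pi^Z_Y).
\]
Thus $\Far^Z_r(i,j)$ says that the issues in $Z$ already put $i$ and $j$ farther apart than $r$.

The system $H_O$ has all propositional tautologies and the following schemes, where $O$ is any operator $@_i$ or $[\Act]$.
\begin{center}
\begin{tabular}{ll}
\hline
$O(\varphi\to\psi)\to(O\varphi\to O\psi)$&(K)\\
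$O\neg\varphi\leftrightarrow\neg O\varphi$&(Self)\\
$@_ii$&(Ref)\\
$@_i@_j\varphi\leftrightarrow @_j\varphi$&(Agree)\\
$i\to(\varphi\leftrightarrow @_i\varphi)$&(Locality)\\
\hline
$\dia rj\land @_j\varphi\to\dia r\varphi$&(Bridge)\\
$\Far^Z_r(i,j)\to\neg @_i\dia rj$&(Far)\\
\hline
$[\Act]p\leftrightarrow\Act(p)$&(RA-Atom)\\
$[\Act]i\leftrightarrow i$&(RA-Nom)\\
$[\Act]@_i\varphi\leftrightarrow @_i[\Act]\varphi$&(RA-@)\\
\hline
\end{tabular}
\end{center}
The rules apply to theorems. They are modus ponens, generalization from $\varphi$ to $O\varphi$, and
\[
\frac{j\to\varphi}{\varphi}\ (\mathrm{Name})
\qquad
\frac{[\sigma](@_i\dia rj\land @_j\psi)\to\varphi}{[\sigma]@_i\dia r\psi\to\varphi}\ (\mathrm{Paste})
\qquad
\frac{[\sigma]\Far_r^{Z\cup Z'}(i,j)\to\varphi}{[\sigma]\neg @_i\dia rj\to\varphi}\ (\mathrm{Wit}).
\]
In (Name) and (Paste), $j$ must not occur in the conclusion. In (Wit), $Z$ is a finite set containing all atoms used by the conclusion, and $Z'$ consists of $k_r$ atoms outside $Z$. We write $\Gamma\vdash\varphi$ if $\bigwedge\Gamma_0\to\varphi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$.

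The rules (Name) and (Paste) adapt standard hybrid rules that name unknown agents \citep{blackburn}. The rule (Wit) names unknown issues that account for a distance. Its use of fresh atoms is in the style of \citet{gabbay}.

By (K), (Self) and generalization, every string of operators $O$ provably commutes with the Boolean connectives and preserves provable implications. We use this without further mention.

\subsection{Soundness and completeness}

An infinite premise set may use infinitely many atoms, whereas the set $Z$ in (Wit) is finite. The next lemma deals with this difficulty.

\begin{lemma}\label{lem:witness}
Let $\Theta$ be consistent and contain $\chi=[\sigma]\neg @_i\dia rj$. Let $U$ be the set of atoms used by $\Theta$, and let $Z'$ consist of $k_r$ atoms outside $U$. Then $\Theta$ has a consistent extension that contains a formula $[\sigma]\Far^Z_r(i,j)$, uses only atoms in $U\cup Z'$, and has no new nominals.
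\end{lemma}

\begin{proof}
Extend $\Theta$ to a consistent $\Theta'$ by adding, for each $p\in U$, the formula $[\sigma]@_ip$ or its negation, and likewise for $j$. Let $S,T\subseteq U$ be the sets of atoms chosen positively for $i$ and $j$. Choose a finite $Z_0$ with $P_r\subseteq Z_0\subseteq U$ as follows. If $S\sd T$ is finite, let $Z_0$ contain it. Otherwise let $Z_0$ contain $k_r$ elements of $(S\sd T)\setminus P_r$.

We claim that $[\sigma]\Far_r^{Z_0\cup Z'}(i,j)$ is consistent with $\Theta'$. Suppose that a finite $\Theta_0\subseteq\Theta'$, containing $\chi$, refutes it. Let $Z\subseteq U$ be finite and contain $Z_0$ and all atoms used by $\Theta_0$. Let $\alpha$ be the conjunction of $\Theta_0$ and the formulas chosen for the atoms in $Z$. Then $\alpha$ uses only atoms in $Z$.

Suppose that $X,Y\subseteq Z\cup Z'$ agree on $Z$ with $S,T$, respectively, and that $\delta(X,Y)>r$. Restricting $X$ and $Y$ to $Z_0\cup Z'$ either deletes no disagreement or leaves at least $k_r$ disagreements outside $P_r$. In both cases the distance remains greater than $r$. Propositional reasoning therefore gives
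\[
\vdash\alpha\land[\sigma]\Far_r^{Z\cup Z'}(i,j)\to[\sigma]\Far_r^{Z_0\cup Z'}(i,j).
\]
Hence $\vdash[\sigma]\Far_r^{Z\cup Z'}(i,j)\to\neg\alpha$. By (Wit), $\vdash\chi\to\neg\alpha$, contradicting the consistency of $\Theta'$.
\end{proof}

\begin{theorem}[Soundness and completeness of $H_O$]\label{thm:complete}
Let $\delta$ be counting and $\Gamma\cup\{\varphi\}\subseteq\Lang_D$. If $\Gamma\vdash\varphi$, then $\Gamma\models\varphi$. The converse holds if
\begin{enumerate}
\item[(a)] $\delta$ is finitely determined, or
\item[(b)] infinitely many atoms are not used by $\Gamma$.
\end{enumerate}
In particular, it holds whenever $P$ or $\Gamma$ is finite.
\end{theorem}

\begin{proof}
\emph{Soundness.} Scheme (Far) is valid by Lemma~\ref{lem:finite}(a). The other schemes, modus ponens and generalization are immediate. For (Name) and (Paste), a countermodel to the conclusion becomes a countermodel to the premise when $j$ is made to name the current agent or the witness, respectively.

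For (Wit), suppose that $M,a\models[\sigma]\neg @_i\dia rj\land\neg\varphi$. Apply Lemma~\ref{lem:finite}(b) to the profiles of $i$ and $j$ in $M\otimes\sigma$, obtaining $Y$. Some permutation $\theta$ fixes $Z$ pointwise and maps $Y\setminus Z$ into $Z'$. Since $\theta^{-1}(Z\cup Z')\supseteq P_r\cup Y$, the formula $\Far_r^{Z\cup Z'}(i,j)$ holds in $\theta(M\otimes\sigma)$. By Lemma~\ref{lem:perm}, the premise fails at $\theta M,a$.

\emph{A saturated set.} Suppose that $\Gamma\nvdash\varphi$. An injective renaming of nominals preserves consistency and reflects satisfiability. We may thus assume that infinitely many nominals are absent from $\Gamma$. By (Name), $\Gamma\cup\{\neg\varphi,i_0\}$ is consistent for a fresh $i_0$.

Enumerate all formulas, and add each in turn if this is consistent. After adding $[\sigma]@_i\dia r\psi$, add $[\sigma](@_i\dia rj\land @_j\psi)$ with $j$ fresh. This preserves consistency by (Paste). After adding $[\sigma]\neg @_i\dia rj$, apply Lemma~\ref{lem:witness}. Each step uses finitely many new atoms and nominals. So a suitable $Z'$ always exists under (b), while $Z'=\varnothing$ serves under (a). Let $\Delta$ be the resulting maximal consistent set.

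\emph{The models.} Prefixing (Locality) by $@_i$ and using (Agree) gives
\[
\vdash @_ij\to(@_i\psi\leftrightarrow @_j\psi).
\]
Together with (Ref), this shows that $@_ij\in\Delta$ defines an equivalence relation on $\Omega$. Write $\bar\imath$ for the class of $i$. By (RA-@), the set $S_i^\sigma=\{p:[\sigma]@_ip\in\Delta\}$ depends only on $\sigma$ and $\bar\imath$. Let $M_\sigma$ have the classes as agents, where $\bar\imath$ is named by $i$ and has profile $S_i^\sigma$.

We have $[\sigma]\Far_r^Z(i,j)\in\Delta$ iff $\delta(S_i^\sigma\cap Z,S_j^\sigma\cap Z)>r$. It follows that
\begin{equation}\label{eq:canonical}
[\sigma]@_i\dia rj\in\Delta\quad\text{iff}\quad\delta(S_i^\sigma,S_j^\sigma)\leq r.
\end{equation}
Indeed, the forward direction follows from (Far) and Lemma~\ref{lem:finite}(b). If the left side fails, the construction has put some $[\sigma]\Far_r^Z(i,j)$ into $\Delta$, and Lemma~\ref{lem:finite}(a) applies.

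We now show that, for all $\sigma$ and $i$,
\begin{equation}\label{eq:truth}
M_\sigma,\bar\imath\models\psi\quad\text{iff}\quad[\sigma]@_i\psi\in\Delta.
\end{equation}
First use induction on static $\psi$. The atomic and Boolean cases are immediate. Nominals are handled by (RA-@) and (RA-Nom), and $@_j$ by (Agree). By the construction, (Bridge) and (Agree), we have $[\sigma]@_i\dia r\chi\in\Delta$ iff there is a $j$ such that $[\sigma]@_i\dia rj$ and $[\sigma]@_j\chi$ belong to $\Delta$. So \eqref{eq:canonical} gives the modal case.

Applying the static case to $\Act(p)$, and using (RA-Atom) and (RA-@), we obtain $M_\sigma\otimes\Act=M_{\sigma\Act}$. With (RA-@), the induction now extends to feed operators. This proves \eqref{eq:truth}. For empty $\sigma$, (Locality) shows that the agent named by $i_0$ satisfies $\Gamma\cup\{\neg\varphi\}$.
\end{proof}

Condition (a) marks the exact limit of unrestricted strong completeness.

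\begin{proposition}\label{prop:compact}
Let $\delta$ be any pseudometric, counting or not, that is not finitely determined. Then no sound calculus whose derivations use finitely many premises is strongly complete.
\end{proposition}

\begin{proof}
Clopen subsets of the compact product space $\wp(P)^2$ depend on finitely many atoms. So for some $r\in G$, the set $\{(S,T):\delta(S,T)\leq r\}$ has a boundary point $(S,T)$. Let $\Gamma$ describe $S$ at $i$ and $T$ at $j$, atom by atom. Add whichever of $@_i\dia rj$ and its negation is false for these profiles. The resulting set is unsatisfiable. Since $(S,T)$ is a boundary point, each finite subset has a model with two agents.
\end{proof}

The setting of Li and Yan is recovered by one extra premise.

\begin{corollary}
Let $P$ be finite, and let $\Gamma\cup\{\varphi\}$ contain only nominals from a finite nonempty $\Omega_0$. Then $\varphi$ follows from $\Gamma$ over the networks named bijectively by $\Omega_0$ iff $\Gamma\cup\{\nu(\Omega_0)\}\vdash\varphi$.
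\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:complete}(a) to $\Gamma\cup\{\nu(\Omega_0)\}$.
\end{proof}

\section{Finite models and decidability}

We first replace models by colourings of a cube. We then bound the size of the points that need to be coloured. Colourings of bounded points can be described in the guarded fragment of first-order logic.

\subsection{Types and colourings}

Fix $\varphi\in\Lang_D$. If $P$ is infinite, let $Q$ be the set of atoms used by $\varphi$. Otherwise let $Q=P$. Let $K$ be the maximum of $0$ and the numbers $k_r$ for $r$ occurring in $\varphi$. A \emph{point} is a subset of $P\setminus Q$, and the \emph{location} of an agent $a$ is $S_M(a)\setminus Q$. The feeds in $\varphi$ do not change locations. For $U,U'\subseteq Q$, points $x,y$, and $r$ in $\varphi$, we have
\begin{equation}\label{eq:split}
\delta(U\cup x,U'\cup y)\leq r\quad\text{iff}\quad d(x,y)\leq\kappa_r^Q(U,U'),
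\end{equation}
where $\kappa_r^Q(U,U')=\kappa_r(U\cap P_r,U'\cap P_r)-d(U\setminus P_r,U'\setminus P_r)$. This bound is $\infty$ or at most $K$.

Let $\cl$ be the least set of pairs $(\sigma,\psi)$ that contains $(\varnothing,\varphi)$ and is closed as follows.
\begin{itemize}
\item With $(\sigma,[\Act]\psi)$ it contains $(\sigma\Act,\psi)$, and $(\sigma,\Act(p))$ for all $p\in Q$.
\item With any other pair $(\sigma,\psi)$ it contains $(\sigma,\chi)$ for each immediate subformula $\chi$ of $\psi$.
\item With any pair $(\sigma,\psi)$ it contains $(\sigma,p)$ for all $p\in Q$, and $(\sigma,i)$ for all nominals $i$ of $\varphi$.
\end{itemize}
The sequences that occur are those of nested feed operators in $\varphi$. So $|\cl|$ is polynomial in $|\varphi|+|Q|$. A \emph{type} is a subset of $\cl$, and $\Ty$ is the set of types. For a type $t$, put $t_\sigma=\{p\in Q:(\sigma,p)\in t\}$.

A set $\Ty_0\subseteq\Ty$ is \emph{coherent} if some member contains $(\varnothing,\varphi)$, and there are members $t^i$, one for each nominal $i$ of $\varphi$, such that the following hold for all $t\in\Ty_0$. For each $\sigma$, membership of $(\sigma,\psi)$ in $t$ respects $\top$, $\neg$ and $\land$. Moreover, whenever the pair on the left is in $\cl$,
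\[
\begin{array}{lcl}
(\sigma,i)\in t&\text{iff}&t=t^i,\\
(\sigma,@_i\psi)\in t&\text{iff}&(\sigma,\psi)\in t^i,\\
(\sigma,[\Act]\psi)\in t&\text{iff}&(\sigma\Act,\psi)\in t,\\
(\sigma\Act,p)\in t&\text{iff}&(\sigma,\Act(p))\in t.
\end{array}
\]

A \emph{colour} is a function $\gamma:\Ty\to\{0,\ldots,K+1\}$. There are $L=(K+2)^{|\Ty|}$ colours. Put $\|\gamma-\gamma'\|=\max_t|\gamma(t)-\gamma'(t)|$.

\begin{definition}[Colouring]
A colouring is a partial map $c$ from points to colours such that, for all $x,y$ in its domain and all types $t$:
\begin{enumerate}
\item[(C1)] $\|c(x)-c(y)\|\leq d(x,y)$;
\item[(C2)] if $0<c(x)(t)\leq K$, then $c(x')(t)=c(x)(t)-1$ for some coloured $x'$ with $d(x,x')=1$.
\end{enumerate}
A \emph{seat} of $t$ is a point $x$ with $c(x)(t)=0$.
\end{definition}

By (C1) and repeated use of (C2),
\begin{equation}\label{eq:seat}
c(x)(t)=\min\bigl(\{K+1\}\cup\{d(x,y):y\text{ is a seat of }t\}\bigr).
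\end{equation}
A colour $\gamma$ is \emph{admissible} for $\Ty_0$ if every $t$ with $\gamma(t)=0$ lies in $\Ty_0$ and satisfies, for all $(\sigma,\dia r\psi)\in\cl$,
\[
(\sigma,\dia r\psi)\in t\quad\text{iff}\quad
\text{some $t'\in\Ty_0$ has $(\sigma,\psi)\in t'$ and }\gamma(t')\leq\kappa_r^Q(t_\sigma,t'_\sigma).
\]
A colouring \emph{realizes} $\Ty_0$ if its colours are admissible, every $t\in\Ty_0$ has a seat, and every $t^i$ has exactly one seat.

\begin{lemma}\label{lem:colour}
If $\varphi$ is satisfiable, some coherent set is realized by a total colouring. Conversely, if a colouring realizes a coherent set, then $\varphi$ has a model whose agents are the pairs $(x,t)$ with $x$ a seat of $t$, where $(x,t)$ has profile $x\cup t_\varnothing$.
\end{lemma}

\begin{proof}
Suppose that $t'$ has a seat and that $\kappa$ is $\infty$ or at most $K$. By \eqref{eq:seat}, $c(x)(t')\leq\kappa$ iff $t'$ has a seat within distance $\kappa$ of $x$. In view of \eqref{eq:split}, admissibility is therefore the truth clause for $\dia r$.

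Given a model $M$ of $\varphi$, assign to $a$ the type $\{(\sigma,\psi)\in\cl:M\otimes\sigma,a\models\psi\}$. These types form a coherent set. Let $c(x)(t)$ be the distance from $x$ to the locations of agents of type $t$, truncated at $K+1$. This is a total colouring, and it realizes the set by the preceding observation.

For the converse, let $i$ name the unique agent $(x,t^i)$, and interpret the nominals outside $\varphi$ arbitrarily. Call this model $M$. Suppose that every $(x,t)$ has profile $x\cup t_\sigma$ in $M\otimes\sigma$. Induction on $\psi$, using coherence and admissibility, gives
\[
M\otimes\sigma,(x,t)\models\psi\quad\text{iff}\quad(\sigma,\psi)\in t
\]
for static $\psi$ with $(\sigma,\psi)\in\cl$. Taking $\psi=\Act(p)$ shows that the supposition passes from $\sigma$ to $\sigma\Act$ whenever the latter occurs in $\cl$. It thus holds for every sequence in $\cl$. The induction on $\psi$ now extends to feed operators, and so $\varphi$ holds at some agent.
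\end{proof}

\subsection{Bounding the profiles}

Put $W=4L^2$.

\begin{lemma}[Bounded points]\label{lem:bounded}
Let $P$ be infinite. If a total colouring realizes a coherent set $\Ty_0$, then so does a colouring whose domain is the set of all points with at most $W$ elements.
\end{lemma}

\begin{proof}
Let $c$ be the total colouring. Choose one seat of each $t\in\Ty_0$, and let $X_0$ be the set of chosen seats. For each colour $\gamma$ in the range of $c$, put
\[
\rho(\gamma)=\sup\{d(x,X_0):c(x)=\gamma\}\in\mathbb N\cup\{\infty\}.
\]
Some $R\in\{1,\ldots,L+1\}$ is not a value of $\rho$. Call $\gamma$ \emph{remote} if $\rho(\gamma)>R$. We have three facts.
\begin{enumerate}
\item[(i)] If $d(x,X_0)\geq R$, then $c(x)$ is remote.
\item[(ii)] If $\gamma$ is remote, then $\gamma(t^i)\neq0$ for every $i$.
\item[(iii)] If $\gamma$ is remote and $0<\gamma(t)\leq K$, some remote $\gamma'$ has $\|\gamma-\gamma'\|=1$ and $\gamma'(t)=\gamma(t)-1$.
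\end{enumerate}
Fact (i) follows from the choice of $R$. Fact (ii) holds because the only seat of $t^i$ lies in $X_0$. For (iii), take $x$ of colour $\gamma$ with $d(x,X_0)>R$, and apply (i) to the point supplied by (C2).

\emph{The region near $X_0$.} Let $B=\{x:d(x,X_0)\leq R\}$. Join two points of $X_0$ if their distance is at most $2R$, and let $X_1,\ldots,X_s$ be the connected components. The sets $B_h=\{x:d(x,X_h)\leq R\}$, for $1\leq h\leq s$, partition $B$. Choose $x_h\in X_h$ and pairwise disjoint sets $D_h$ of $K+1$ new coordinates. For $x\in B_h$, put
\[
x^*=(x\sd x_h)\cup D_h.
\]
This map preserves distances within each $B_h$, and sends points of different parts to points at distance greater than $K$. Hence it is injective, and $\|c(x)-c(y)\|\leq d(x^*,y^*)$ on $B$. Also
\[
|x^*|\leq2R|X_0|+K+1\leq2L^2+3L.
\]

\emph{The remote part.} We supply the missing witnesses for (C2) by the mod $2$ homology cover of a graph, a device familiar from metric embeddings \citep{arzhantseva}. Consider the graph on the remote colours in which $\gamma$ and $\gamma'$ are adjacent iff $\|\gamma-\gamma'\|=1$. Use its edges as further new coordinates. For a set $z$ of edges, let $\partial z$ be the set of vertices of odd degree in $z$. For $x\in B$, define
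\[
c'(x^*\cup z)=\gamma\quad\text{if}\quad
\partial z=\{c(x)\}\sd\{\gamma\},\ \text{ and $z=\varnothing$ or $c(x)$ is remote}.
\]
No other points are coloured. Thus $c'(x^*)=c(x)$, and $\gamma$ is remote iff $c(x)$ is. There are at most $L^2/2$ edges and $L\geq2$, so every coloured point has at most $W$ elements.

For (C1), let $c'(x^*\cup z)=\gamma$ and $c'(y^*\cup z')=\gamma'\neq\gamma$. Form a multigraph from the edges in $z\sd z'$ and one extra edge between $c(x)$ and $c(y)$. Its only vertices of odd degree are $\gamma$ and $\gamma'$, so it contains a path between them. Therefore
\[
\|\gamma-\gamma'\|\leq|z\sd z'|+\|c(x)-c(y)\|\leq d(x^*\cup z,y^*\cup z').
\]

For (C2), consider $x^*\cup z$ with colour $\gamma$. If $\gamma$ is remote, take $\gamma'$ from (iii) and toggle the edge $\gamma\gamma'$ in $z$. The resulting point has colour $\gamma'$. If $\gamma$ is not remote, then $z=\varnothing$, and $d(x,X_0)<R$ by (i). The witness $x'$ for $x$ under $c$ then lies in the same $B_h$ as $x$, and $(x')^*$ is a witness for $x^*$.

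All colours of $c'$ are colours of $c$. Every $t\in\Ty_0$ has a seat because $X_0\subseteq B$. By (ii), no $t^i$ has acquired a second seat. Hence $c'$ realizes $\Ty_0$. The enlarged set of coordinates is countably infinite, so we may identify it with $P\setminus Q$.

\emph{Extending the domain.} Use \eqref{eq:seat} to extend $c'$ to all points with at most $W$ elements. This preserves (C1) and adds no seats, so the new colours are vacuously admissible. For (C2), let $y$ be a nearest seat of $t$ to $x$. Delete an element of $x\setminus y$ from $x$ if there is one, and otherwise add an element of $y\setminus x$. The result is one step closer to $y$ and has at most $W$ elements.
\end{proof}

\subsection{A guarded description}

A first-order sentence, possibly with equality and constants, is \emph{guarded} if all its quantifications have the form $\exists\bar v(\alpha\land\psi)$ or $\forall\bar v(\alpha\to\psi)$, where the atom $\alpha$ contains $\bar v$ and all free variables of $\psi$. We use two results of \citet{gradel}. Satisfiability of guarded sentences, with no bound on arities, is in \textsc{2ExpTime}. Every satisfiable guarded sentence has a finite model. See \citet{fiuk} for a recent proof of the latter result, with constants and equality.

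\begin{theorem}[Finite model property and decidability of $\Lang_D$]\label{thm:decide}
Let $\delta$ be counting. Every satisfiable formula of $\Lang_D$ has a model with finitely many agents, all with finite profiles. If $\delta$ is effective, satisfiability and validity are decidable. If $\delta$ is polynomially effective, in particular if $G$ is finite, they are in \FourExp.
\end{theorem}

\begin{proof}
If $P$ is finite, there is only one point. Lemma~\ref{lem:colour} then gives a finite model, and it suffices to try all coherent sets and colours. Assume that $P$ is infinite.

Choose a coherent $\Ty_0$ and a number $\ell_i\leq W$ for each nominal $i$ of $\varphi$. Take constants $e_{i,1},\ldots,e_{i,\ell_i}$. For each $\ell\leq W$ and admissible $\gamma$, take an $\ell$-ary predicate $\mathsf C_{\ell,\gamma}$. It is meant to hold of the enumerations of $\ell$-element points with colour $\gamma$. A nullary predicate can be simulated by a unary one applied to a further constant.

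Let $\Phi$ contain, for each $\ell$ and $\gamma$, a conjunct $\forall\bar v(\mathsf C_{\ell,\gamma}(\bar v)\to\psi)$, where $\psi$ says the following.
\begin{enumerate}
\item The entries of $\bar v$ are distinct, $\mathsf C_{\ell,\gamma}$ still holds after any two entries are exchanged, and no $\mathsf C_{\ell,\gamma'}$ with $\gamma'\neq\gamma$ holds of $\bar v$.
\item If $\ell>0$, then $\mathsf C_{\ell-1,\gamma'}(v_1,\ldots,v_{\ell-1})$ for some $\gamma'$ with $\|\gamma-\gamma'\|\leq1$.
\item For each $t$ with $0<\gamma(t)\leq K$, there is $\gamma'$ with $\gamma'(t)=\gamma(t)-1$ such that $\mathsf C_{\ell-1,\gamma'}$ holds of $\bar v$ with some entry deleted, or $\ell<W$ and $\exists v\,\mathsf C_{\ell+1,\gamma'}(\bar v,v)$.
\item If $\gamma(t^i)=0$, then $\ell=\ell_i$ and each entry of $\bar v$ equals one of $e_{i,1},\ldots,e_{i,\ell_i}$.
\end{enumerate}
For each $t\in\Ty_0$, let $\Phi$ also contain the disjunction of all $\exists\bar v\,\mathsf C_{\ell,\gamma}(\bar v)$ with $\gamma(t)=0$. The sentence $\Phi$ is guarded and has size polynomial in $L$.

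If $\varphi$ is satisfiable, Lemmas~\ref{lem:colour} and~\ref{lem:bounded} give a model of $\Phi$ with domain $P\setminus Q$, for some $\Ty_0$ and with $\ell_i$ the size of the seat of $t^i$.

Conversely, suppose that some $\Phi$ is satisfiable. Take a finite model, with domain contained in $P\setminus Q$. By condition 1, it assigns colours to finitely many finite points. By conditions 1 and 2, the coloured points are closed under subsets, and deleting an element changes the colour by at most $1$. Passing from $x$ to $y$ through $x\cap y$ gives (C1). Condition 3 gives (C2). Condition 4 and the existential conjuncts show that the colouring realizes $\Ty_0$. Lemma~\ref{lem:colour} now gives a finite model of $\varphi$ with finite profiles.

If $\delta$ is effective, we can construct and test all the sentences $\Phi$. If it is polynomially effective, then $|\cl|$ is polynomial and $K$ is at most exponential in $|\varphi|$. Hence $L$, the size of each $\Phi$, and the number of these sentences are at most doubly exponential. Each test takes time doubly exponential in the size of $\Phi$, which gives the stated bound.
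\end{proof}

Theorems~\ref{thm:complete} and~\ref{thm:decide} together axiomatize the laws common to finite populations of all sizes.

\begin{corollary}
For counting $\delta$, a formula is a theorem of $H_O$ iff it holds throughout every open network model with finitely many agents.
\end{corollary}

\section{The complexity of the Hamming case}

In this section $P$ is infinite, $m\geq4$, $\delta=\delta_m$, and $G=\{0,\frac1m,\ldots,1\}$. For $k\leq3$, the operator $\Diamond_k=\dia{k/m}$ ranges over the agents within Hamming distance $k$.

The lower bound is built in three steps. The $2^n$ agents at one location store numbers up to a doubly exponential bound $N$, as in lower bounds for products of modal logics \citep{gkwz}. Three nominals then force locations to represent binary words of length $N$. These words address the $2^N$ tape cells of an alternating machine.

\subsection{Interval labellings}

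Let $n\geq2$ and $N=2^{2^n}-2$. The \emph{signature} of a nonempty integer interval $[a,b]\subseteq[1,N]$ consists of the residues of $a$ and $b$ modulo $3$ and the truth values of $a=1$, $b=N$ and $a=b$. The empty interval has a signature of its own. Let $\Lambda$ be a finite set of \emph{states}, each equipped with a signature.

\begin{definition}[Labelling]
A labelling assigns to certain subsets $x$ of a countably infinite set, called points, a state and an interval $I(x)\subseteq[1,N]$ with the signature of that state. Two labelled points are \emph{neighbours} if they have distance $1$ and different states. Whenever neighbours have nonempty intervals $[a,b]$ and $[a',b']$, we require
\begin{equation}\label{eq:ends}
|a-a'|\leq1\quad\text{and}\quad|b-b'|\leq1.
\end{equation}
\end{definition}

A \emph{specification} consists of $n$ in unary, $\Lambda$, four sets $\Lambda_0,\ldots,\Lambda_3\subseteq\Lambda$, and a \emph{local condition}. The latter is a Boolean combination of statements ``$x$ has state $\lambda$'' and ``$x$ has a neighbour with state $\lambda$''. A labelling \emph{meets} the specification if the local condition holds at every labelled point, some point has a state in $\Lambda_0$, and for $k=1,2,3$ at most one point has a state in $\Lambda_k$.

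\begin{lemma}\label{lem:encode}
From a specification one can compute in polynomial time a static formula with three nominals that is satisfiable iff some labelling meets the specification.
\end{lemma}

\begin{proof}
Code $[a,b]$ by the word of length $2^n$ over $\{0,1\}^4$ whose tracks are the binary expansions of $a$, $b$, $a+1$ and $b+1$, least significant bit first. Code the empty interval by zeros. For each signature, a finite automaton independent of $n$ recognizes the codes of intervals with that signature among the words of length $2^n$. Note that $b=N$ iff the last track consists of ones.

A \emph{tile} is a state together with a transition of the automaton for its signature. Take an atom $p_\tau$ for every tile $\tau$, and address atoms $u_1,\ldots,u_n$. The \emph{location} of an agent is now its profile restricted to all other atoms. Our formula is $[1]$ applied to the conjunction of the following requirements.

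\emph{Tiles.} Exactly one $p_\tau$ holds. The Hamming distance between two agents is then the sum of the distances between their locations and between their addresses, plus $2$ if their tiles differ. Require $p_\tau\to\neg\Diamond_2p_{\tau'}$ for $\tau\neq\tau'$. This says that location and address determine the tile.

\emph{Addresses.} With $k=1$ if $\tau=\tau'$ and $k=3$ otherwise, put
\[
\mathsf{Flip}_s(\tau,\tau')=\bigl(u_s\land\Diamond_k(\neg u_s\land p_{\tau'})\bigr)\lor\bigl(\neg u_s\land\Diamond_k(u_s\land p_{\tau'})\bigr).
\]
At an agent with tile $\tau$, the prescribed changes use up the whole distance $k$. So the formula says that $\tau'$ occurs at the same location, at the address with bit $s$ flipped. For all $s$ and $\tau$, require $p_\tau\to\bigvee_{\tau'}\mathsf{Flip}_s(\tau,\tau')$, where $\tau'$ ranges over tiles with the same state as $\tau$. Each occupied location now carries all addresses and a single state.

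\emph{Intervals.} Order the addresses by the reflected Gray code. It starts at zero, flips $u_1$ when the number of ones is even, and otherwise flips the bit following the first one. It ends when only $u_n$ is true. Parity has formulas of polynomial size, so there are polynomial-size formulas $\mathsf{Next}_s$ saying that bit $s$ is flipped next. Require
\[
p_\tau\land\mathsf{Next}_s\to\bigvee_{\tau'}\mathsf{Flip}_s(\tau,\tau'),
\]
where $\tau'$ ranges over tiles whose transition starts where that of $\tau$ ends. Require also an initial source at the first address and a final target at the last. Each occupied location now carries an accepting run, and hence an interval with the correct signature.

\emph{Neighbours.} Let $\tau$ and $\tau'$ have different states. They never share a location. So at an agent with tile $\tau$, the formula $\Diamond_3p_{\tau'}$ says exactly that some neighbouring location has $\tau'$ at the same address. This lets us translate the local condition.

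Since the neighbour relation is symmetric, \eqref{eq:ends} is equivalent to the following: $a'\equiv a\pmod3$ implies $a'=a$, and $a'\equiv a+1\pmod3$ implies $a'=a+1$, and likewise for $b$. The premises depend only on the states, and the conclusions are equalities between tracks. Require $p_\tau\to\neg\Diamond_3p_{\tau'}$ whenever the states differ, both signatures are nonempty, and the letters of $\tau,\tau'$ violate one of the required equalities.

\emph{Global conditions.} For $k=1,2,3$, require the nominal $i_k$ to hold at every agent with address zero and state in $\Lambda_k$. Using $\dia1$, require some agent to have a state in $\Lambda_0$.

A model of the formula thus yields a labelling that meets the specification. Conversely, given such a labelling, create one agent for each labelled point and address, with tiles taken from accepting runs. Let $i_k$ name the agent with address zero and state in $\Lambda_k$ if there is one, and any agent otherwise. All the requirements hold.
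\end{proof}

\subsection{A specification for alternating computation}

Fix a language in \FourExp. Alternating space $s(n)\geq\log n$ equals deterministic time $2^{O(s(n))}$ \citep{chandra}. From an input we can therefore compute, in polynomial time, a number $n$ in unary and a one-tape alternating machine $\mathcal M$ with the following properties. Started at the left end of a blank tape, it stays within $2^N$ cells, halts on every branch, and accepts iff the input is in the language. The input is stored in the finite control.

A configuration is a word of length $2^N$ over an alphabet $\Xi$, with exactly one \emph{head symbol}. This symbol records the control state and the scanned tape symbol. It is existential or universal, and determines a set of instructions. A configuration accepts if some instruction, or every instruction, respectively, leads to an accepting configuration.

Take two symbols $\mathsf e,\mathsf o$ for even and odd time. There are finite automata of polynomial size with the following behaviour on words of length $2^N$.
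\begin{itemize}
\item $\mathcal A_h$ accepts the configurations with head symbol $h$, and $\mathcal A_{\rm init}$ accepts only the initial configuration. Each of these automata prescribes a head symbol.
\item For $j\in\{\mathsf e,\mathsf o\}$ and an instruction $\iota$, the automaton $\mathcal A_{j,\iota}$ reads two tracks indexed by $\mathsf e,\mathsf o$. It accepts iff track $j$ is a configuration from which $\iota$ produces the other track.
\end{itemize}

A state of our specification consists of a set $J\subseteq\{\mathsf e,\mathsf o\}$, a signature, a \emph{bit} and a Boolean \emph{flag}. If $J\neq\varnothing$, it also has a \emph{letter} $\xi\in\Xi^J$ and a \emph{record} $(\mathcal A,q,q')$. Here $\mathcal A$ is one of the above automata with $|J|$ tracks, and $q,q'$ are states of $\mathcal A$. There are polynomially many such states.

The \emph{shape} of a labelled point is $\sh(x)=J\cup I(x)$, and its members are called \emph{positions}. A position is \emph{removable} if it lies in $J$ or is an endpoint of $I(x)$. A \emph{node} is a point of shape $J\cup[1,b]$ with $J\neq\varnothing$ and $0\leq b\leq N$. It is a \emph{root} if $b=0$ and a \emph{leaf} if $b=N$. We impose five conditions.
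\begin{enumerate}
\item[(S1)] At most one point has empty shape. For each removable position $\alpha$ of $x$, some neighbour of $x$ has shape $\sh(x)\setminus\{\alpha\}$. It has the same bit as $x$ if $I(x)$ is nonempty and $\alpha$ is not its right endpoint.
\item[(S2)] Points of shape $\{s\}$ with $s\in[1,N]$ are flagged. Flagged points have $J=\varnothing$ and a nonempty interval. Unless this interval is $[1,N]$, there is a flagged neighbour with the same bit whose interval extends it by one element. For each bit, at most one flagged point has that bit and the interval $[1,N]$.
\item[(S3)] A node with $b<N$ and record $(\mathcal A,q,q')$ has two neighbours of shape $J\cup[1,b+1]$. They have bits $0$ and $1$ and records $(\mathcal A,q,q'')$ and $(\mathcal A,q'',q')$, respectively, for some $q''$. At a root, $q$ is initial and $q'$ is final.
\item[(S4)] At a leaf, $(q,\xi,q')$ is a transition of $\mathcal A$. If $|J|=2$, then for each $j\in J$ the leaf has a neighbour of shape $\{j\}\cup[1,N]$ with letter $\xi_j$.
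\item[(S5)] Some root has the automaton $\mathcal A_{\rm init}$. Suppose that a root has shape $\{j\}$ and that its automaton prescribes $h$. Then it has a neighbour of shape $\{\mathsf e,\mathsf o\}$ with automaton $\mathcal A_{j,\iota}$ for some instruction $\iota$ of $h$ if $h$ is existential, and for every such instruction if $h$ is universal.
\end{enumerate}
By \eqref{eq:ends}, the residues determine the differences between the endpoints of neighbours. Hence the states of two neighbours determine whether one shape arises from the other by deleting $\mathsf e$, $\mathsf o$, the left endpoint or the right endpoint. So (S1)--(S5) form a specification of polynomial size, with one uniqueness requirement in (S1) and two in (S2).

\subsection{Correctness of the specification}

Suppose that a labelling meets the specification. By (S1), there is exactly one point $x_0$ of empty shape. Applying the isometry $x\mapsto x\sd x_0$, we may assume that $x_0=\varnothing$. Say that an element $e$ \emph{has position} $\alpha$ if $\{e\}$ is labelled and has shape $\{\alpha\}$. An element has at most one position.

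\begin{lemma}\label{lem:shape}
Every labelled point $x$ consists of exactly one element of each position in $\sh(x)$. Consequently, a neighbour of $x$ with shape $\sh(x)\setminus\{\alpha\}$, where $\alpha\in\sh(x)$, is $x$ without its element of position $\alpha$.
\end{lemma}

\begin{proof}
We prove both claims by induction on $|\sh(x)|$. At each size, the second follows from the first: the neighbour has one element fewer than $x$, is at distance $1$ from it, and has no element of position $\alpha$.

Size $0$ holds by normalization. A point whose shape has size $1$ is a neighbour of $\varnothing$ by (S1), and so is a singleton.

Let $|\sh(x)|\geq2$. There are distinct removable positions $\alpha,\alpha'$ such that $\alpha'$ remains removable after $\alpha$ is deleted. Indeed, take the two endpoints if $|I(x)|\geq2$, and any two positions otherwise. Let $y,y'$ be neighbours of $x$ whose shapes omit $\alpha,\alpha'$, respectively.

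By induction, $y'$ has an element $e$ of position $\alpha$ that is not in $y$. Likewise, $y$ has an element $e'$ of position $\alpha'$ that is not in $y'$. Since $d(y,y')\leq2$, we get $y\sd y'=\{e,e'\}$. The only sets at distance $1$ from both $y$ and $y'$ are $y\cap y'$ and $y\cup y'$. By (S1) and induction, $y\setminus\{e'\}=y\cap y'$ is labelled with the shape $\sh(x)\setminus\{\alpha,\alpha'\}$. It therefore differs from $x$. Hence $x=y\cup\{e\}$, as required.
\end{proof}

\begin{lemma}\label{lem:constants}
For $s\in[1,N]$ and $\beta\in\{0,1\}$, there is at most one element $e_{s,\beta}$ whose singleton has shape $\{s\}$ and bit $\beta$. If a point has a nonempty interval $[a,b]$ and bit $\beta$, its element of position $b$ is $e_{b,\beta}$.
\end{lemma}

\begin{proof}
Start with such a singleton and apply (S2) repeatedly. By Lemma~\ref{lem:shape}, we obtain an increasing chain of sets. It ends at the unique flagged point with interval $[1,N]$ and bit $\beta$, which has only one element of position $s$. This proves the first claim. For the second, use (S1) to delete the members of $J$ and then successive left endpoints, until the shape is $\{b\}$. These steps preserve both the bit and the element of position $b$.
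\end{proof}

\begin{lemma}\label{lem:machine}
Some labelling meets the specification iff $\mathcal M$ accepts.
\end{lemma}

\begin{proof}
For a function $w$ from an interval $I$ to $\{0,1\}$, put $\widehat w=\{e_{s,w(s)}:s\in I\}$.

Suppose that a labelling meets the specification, and let $x$ be a root. Use (S3), the two preceding lemmas and induction on $b$. For every binary word $w$ on $[1,b]$, the set $x\cup\widehat w$ is a node. If $b<N$, the neighbours required by (S3) are $x\cup\widehat{w0}$ and $x\cup\widehat{w1}$. The letters at the leaves $x\cup\widehat w$, in lexicographic order of $w$, form a word $C(x)$ of length $2^N$. By (S3) and (S4), the automaton of $x$ accepts it.

If $x=\{g,g'\}$ is a root with two elements, then $\{g\}$ and $\{g'\}$ are roots. By Lemma~\ref{lem:shape}, the neighbours of the leaf $x\cup\widehat w$ required by (S4) are $\{g\}\cup\widehat w$ and $\{g'\}\cup\widehat w$. So the tracks of $C(x)$ are $C(\{g\})$ and $C(\{g'\})$.

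By (S5), the set of configurations $C(\{g\})$ contains the initial configuration. It contains a successor of each of its existential members and all successors of each of its universal members. Every branch from the initial configuration halts, so $\mathcal M$ accepts.

Conversely, take an accepting computation tree. Give its vertices position $\mathsf e$ or $\mathsf o$ according to the parity of their depth. Take $2N$ further elements $e_{s,\beta}$, where $e_{s,\beta}$ has position $s$. Label exactly the sets $X\cup\widehat w$ in which $X$ is empty, a single vertex, or the two ends of an edge, and $w$ is a binary function on a possibly empty subinterval of $[1,N]$.

The shape of such a set is the set of positions of its elements. Its bit is the last value of $w$, or $0$ if $w$ is empty. It is flagged iff $X=\varnothing$ and $w$ is nonempty and constant. Give the initial vertex the automaton $\mathcal A_{\rm init}$, and every other vertex the appropriate $\mathcal A_h$. Give an edge the automaton $\mathcal A_{j,\iota}$, where $j$ is the position of its parent vertex and $\iota$ is its instruction.

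For each nonempty $X$, fix an accepting run on its configuration or pair of configurations. A node $X\cup\widehat w$ records the states of this run before and after the block of cells whose addresses begin with $w$. A leaf carries the letter of its cell. The remaining records and letters are arbitrary.

Two labelled sets at distance $1$ have shapes that differ in one position. So their states differ, and \eqref{eq:ends} holds. Conditions (S1) and (S2) follow from the choice of the labelled sets, (S3) and (S4) from the runs, and (S5) from the computation tree.
\end{proof}

\begin{theorem}[Complexity of the Hamming logic]\label{thm:hard}
Let $P$ be countably infinite, $m\geq4$, $\delta=\delta_m$ and $G=\{0,\frac1m,\ldots,1\}$. Satisfiability and validity for $\Lang_D$ are \FourExp-complete, both over all open network models and over those with finitely many agents. Hardness holds for static formulas with three nominals.
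\end{theorem}

\begin{proof}
Lemmas~\ref{lem:encode} and~\ref{lem:machine} give a polynomial-time reduction from any language in \FourExp\ to satisfiability. Theorem~\ref{thm:decide} gives the upper bound and the agreement of the two model classes. The claims about validity follow because \FourExp\ is closed under complement.
\end{proof}

\section{Conclusion}

We extended the dynamic logic of filter bubbles to arbitrary populations and countably many issues, for counting pseudometrics and feeds that change finitely many atoms. A rule naming the issues behind a disagreement gave completeness, and finite determination proved to be the exact condition for strong completeness. A bound on profiles gave the finite model property and, for effective pseudometrics, decidability. For Hamming distance on infinitely many issues, truncated at $m\geq4$, the resulting \FourExp\ bound is optimal.

Our calculus uses rules with freshness conditions, and we have not shown that they can be eliminated. Our positive results also do not cover pseudometrics outside the counting class, such as general weighted sums over infinitely many issues.

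\end{document}
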